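# A connectedness proof of the informativity tests for conically constrained linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eising and Camlibel gave spectral tests that decide whether all conically constrained linear systems consistent with given state measurements are reachable or null-controllable. The known proofs pass to a dual system and invoke a Kreĭn–Rutman type theorem for set-valued maps. We give a short, self-contained proof of both tests that needs neither. It uses only elementary facts on convex cones and the connectedness of an interval. A separate argument then shows how to remove the standing assumptions of the tests.

## I. Introduction

Why does a condition on the matrix pencil $Y-\lambda X$, formed from measured states and their successors, certify that an unknown constrained system is reachable? In the informativity framework of [2], data certify a property if every system that explains them has that property. Eising and Camlibel [1] carried this idea over to convex processes, which model linear systems with convex conic constraints. Their main results [1, Thms. 10 and 13] characterize informativity for reachability and for null-controllability.

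The difficult part of these results is imported from the model-based theory. That theory begins with Aubin, Frankowska and Olech [3] and, in discrete time, Phat and Dieu [4]. Nonstrict processes were treated by Kaba and Camlibel [5] and by Eising and Camlibel [6]. The paper [6], on which [1] relies, is the work closest to ours. It proves a duality formula for images of cones and deduces that the polar of the reachable set is weakly invariant under the dual process. It then applies the eigenvector existence theorem [5, Thm. 3.2]. For necessity it also needs a result on the feasible set [5, Lem. 4.3]. The later treatment [7] weakens the assumptions by means of a more general eigenvector theorem [8].

This note makes three contributions:

1. For sufficiency, we replace the duality theory and the eigenvector theorem by one connectedness argument, which serves both tests.
2. For necessity, we write down counterexamples in which every state is feasible, so the feasible set needs no analysis.
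3. As a supplement, we obtain tests that apply to arbitrary finite data.

The pattern of the connectedness argument comes from the elementary proofs of minimax theorems by Joó [9] and Komiya [10]. The sets to which we apply it are analogues of the Collatz–Wielandt inequalities $Ax<\lambda x$ (see e.g. [11]). Three short algebraic steps are adapted from [6]. They are credited where they occur and proved in full.

Sections II and III fix the setting. Section IV contains two lemmas on invariant cones, and Section V completes the proof of the theorems of [1]. Section VI contains the supplement, and Section VII concludes.

## II. Convex processes

A *convex cone* is a nonempty convex set that is closed under multiplication by nonnegative scalars. It need not be topologically closed. We use three standard facts about a convex cone $\mathcal K\subseteq\mathbb R^n$ (see [12, §6 and Cor. 11.7.3]).

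- **(C1)** If $\mathcal K-\mathcal K=\mathbb R^n$, then $\operatorname{int}\mathcal K\neq\varnothing$.
- **(C2)** The set $\operatorname{int}\mathcal K$ is convex and closed under positive scaling, and $\operatorname{int}\mathcal K+\operatorname{cl}\mathcal K\subseteq\operatorname{int}\mathcal K$.
- **(C3)** If $\mathcal K\ne\mathbb R^n$, then there is $\xi\neq0$ with $\xi^\top x\le0$ for all $x\in\mathcal K$.

A *convex process* is a set-valued map $H:\mathbb R^n\rightrightarrows\mathbb R^n$ whose graph $\operatorname{gr}H=\{(x,y)\mid y\in H(x)\}$ is a convex cone. The projections of the graph onto its two factors are $\operatorname{dom}H$ and $\operatorname{im}H$. We call $H$ *strict* if $\operatorname{dom}H=\mathbb R^n$.

A *trajectory* is a finite or infinite sequence with $x_{k+1}\in H(x_k)$. We write

- $\mathcal R(H)$ for the set of end points of finite trajectories that start at $0$,
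- $\mathcal N(H)$ for the set of initial points of finite trajectories that end at $0$,
- $\mathcal F(H)$ for the set of *feasible* states, the initial points of infinite trajectories.

The process is *reachable* if $\mathcal F(H)\subseteq\mathcal R(H)$, and *null-controllable* if $\mathcal F(H)\subseteq\mathcal N(H)$. For a strict process, $\mathcal F(H)=\mathbb R^n$.

Conic combinations of trajectories of equal length are trajectories, and a trajectory may wait at the origin. Hence the sets $H^q(0)$ of states reached from $0$ in $q$ steps form an increasing sequence of convex cones. Their union $\mathcal R(H)$ is a convex cone, and by the same reasoning so is $\mathcal N(H)$.

A set $\mathcal K$ is *$H$-invariant* if $H(x)\subseteq\mathcal K$ for all $x\in\mathcal K$. Thus $\mathcal R(H)$ is the smallest $H$-invariant set containing the origin.

## III. Problem formulation

Let $\mathcal D=\{(x_1,y_1),\dots,(x_T,y_T)\}\subseteq\mathbb R^n\times\mathbb R^n$ be a set of measured transitions, and put
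$$X=\begin{bmatrix}x_1&\cdots&x_T\end{bmatrix},\qquad Y=\begin{bmatrix}y_1&\cdots&y_T\end{bmatrix}.$$
Let $\Sigma_{\mathcal D}$ be the set of convex processes whose graph contains $\mathcal D$. The data are *informative* for reachability, or for null-controllability, if every $H\in\Sigma_{\mathcal D}$ has that property.

The smallest member $H_{\mathcal D}$ of $\Sigma_{\mathcal D}$ is given by
$$\operatorname{gr}H_{\mathcal D}=\{(Xu,Yu)\mid u\in\mathbb R^T_+\}=\{(x,y)\mid Zx-Wy\ge0\}.$$
Here $(Z,W)$ is any description of this polyhedral cone by inequalities, and vector inequalities are entrywise. Every trajectory of $H_{\mathcal D}$ is a trajectory of every $H\in\Sigma_{\mathcal D}$. We abbreviate $\mathcal R=\mathcal R(H_{\mathcal D})$ and $\mathcal N=\mathcal N(H_{\mathcal D})$.

The tests of [1] involve the following subspaces, where inverses denote preimages:
$$\mathcal R_+=(YX^{-1})^n\{0\},\qquad\mathcal R_-=(W^{-1}Z)^n\{0\},\qquad\mathcal N_-=(Z^{-1}W)^n\{0\}.$$
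They also involve a domain condition, an image condition and a spectral condition:
$$X\mathbb R^T_++\mathcal R_-=\mathbb R^n,\tag{D}$$
$$Y\mathbb R^T_++\mathcal N_-=\mathbb R^n,\tag{I}$$
$$\xi^\top(Y-\lambda X)\le0\implies\xi=0.\tag{S$_\lambda$}$$

Since $Zx=Wy$ implies $y\in H_{\mathcal D}(x)$, the subspaces $\mathcal R_-$ and $\mathcal N_-$ lie in $\mathcal R$ and $\mathcal N$, respectively. Therefore (D) and (I) imply, respectively,
$$\operatorname{dom}H_{\mathcal D}-\mathcal R=\mathbb R^n,\tag{1}$$
$$\operatorname{im}H_{\mathcal D}-\mathcal N=\mathbb R^n.\tag{2}$$
By (C3), condition (S$_\lambda$) implies
$$\{y-\lambda x\mid(x,y)\in\operatorname{gr}H_{\mathcal D}\}=(Y-\lambda X)\mathbb R^T_+=\mathbb R^n.\tag{3}$$

## IV. Analysis of invariant cones

The following lemma is the core of the proof.

**Lemma 1.** *Let $H$ be a convex process and $\mathcal K$ an $H$-invariant convex cone with nonempty interior. Suppose that*

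1. $\operatorname{dom}H-\mathcal K=\mathbb R^n$,
2. $\operatorname{im}H+\mathcal K=\mathbb R^n$,
3. $\{y-\lambda x\mid(x,y)\in\operatorname{gr}H\}=\mathbb R^n$ *for every* $\lambda>0$.

*Then $\mathcal K=\mathbb R^n$.*

**Proof.** For $t\in[0,1]$ consider the convex set
$$\mathcal C_t=\{(x,y)\in\operatorname{gr}H\mid(1-t)x-ty\in\operatorname{int}\mathcal K\}.$$
Fix $e\in\operatorname{int}\mathcal K$. The first hypothesis gives a point of the graph with $x\in e+\mathcal K$, and the second gives one with $-y\in e+\mathcal K$. For $0<t<1$, the third hypothesis with $\lambda=(1-t)/t$ gives one with $(1-t)x-ty=e$. So every $\mathcal C_t$ is nonempty.

Suppose that $\mathcal K\neq\mathbb R^n$, so that $0\notin\operatorname{int}\mathcal K$. The sets
$$\mathcal U=\{(x,y)\in\operatorname{gr}H\mid x\in\operatorname{int}\mathcal K\},\qquad\mathcal V=\{(x,y)\in\operatorname{gr}H\mid y\notin\operatorname{cl}\mathcal K\}$$
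are open in $\operatorname{gr}H$, and they are disjoint by invariance. If $(x,y)\in\mathcal C_t\setminus\mathcal V$, then (C2) gives
$$(1-t)x=\big((1-t)x-ty\big)+ty\in\operatorname{int}\mathcal K,$$
which forces $t<1$ and $(x,y)\in\mathcal U$. Hence $\mathcal C_t\subseteq\mathcal U\cup\mathcal V$ for all $t$, and $\mathcal C_1\subseteq\mathcal V$. By definition, $\mathcal C_0\subseteq\mathcal U$.

Each $\mathcal C_t$ is nonempty and connected, so it lies in exactly one of $\mathcal U$ and $\mathcal V$. A point of $\mathcal C_t$ also belongs to $\mathcal C_s$ for all $s$ near $t$, so this alternative is locally constant in $t$. It is therefore constant on $[0,1]$. But it differs at $t=0$ and $t=1$, a contradiction. ∎

The next lemma will supply the interior point. Its proof is a shortened form of the computation in [6, Lem. 5].

**Lemma 2.** *If (1) holds, then $\mathcal R_+\subseteq\mathcal R-\mathcal R$.*

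**Proof.** By the definition of $\mathcal R_+$, it suffices to show that $Xu\in\mathcal R-\mathcal R$ implies $Yu\in\mathcal R-\mathcal R$. Write $u=u_1-u_2$ and $Xu=r_1-r_2$ with $u_i\ge0$ and $r_i\in\mathcal R$. By (1), there are $w\ge0$ and $r\in\mathcal R$ with
$$r_1-Xu_1=r_2-Xu_2=Xw-r.$$
For $i=1,2$ we get $X(u_i+w)=r_i+r\in\mathcal R$, and hence $Y(u_i+w)\in\mathcal R$ by invariance. Subtracting gives $Yu\in\mathcal R-\mathcal R$. ∎

## V. Informativity for convex processes

We first settle necessity, which requires neither (D) nor (I).

**Lemma 3.** *If $\mathcal D$ is informative for reachability, then $\mathcal R_+=\mathbb R^n$ and (S$_\lambda$) holds for all $\lambda\ge0$. If $\mathcal D$ is informative for null-controllability, then (S$_\lambda$) holds for all $\lambda>0$.*

**Proof.** Suppose that $\xi\ne0$ and $\lambda\ge0$ satisfy $\xi^\top(Y-\lambda X)\le0$. Then
$$H(x)=\{y\mid\xi^\top y\le\lambda\,\xi^\top x\}$$
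defines a strict member of $\Sigma_{\mathcal D}$. The half-space $\{x\mid\xi^\top x\le0\}$ is $H$-invariant, so $H$ is not reachable. If $\lambda>0$, then $\{x\mid\xi^\top x<0\}$ is $H$-invariant too, so $H$ is not null-controllable.

It remains to consider $\mathcal S=\mathcal R_+$. The subspaces $(YX^{-1})^k\{0\}$ increase with $k$ and become stationary after at most $n$ steps. Thus $Xu\in\mathcal S$ implies $Yu\in\mathcal S$. Consequently $Xu+\mathcal S\mapsto Yu+\mathcal S$ is a well-defined linear map on a subspace of $\mathbb R^n/\mathcal S$. Extend it to a linear map $A$ of $\mathbb R^n/\mathcal S$ into itself. Then
$$H(x)=\{y\mid y+\mathcal S=A(x+\mathcal S)\}\tag{4}$$
defines a strict member of $\Sigma_{\mathcal D}$ that leaves $\mathcal S$ invariant. It can be reachable only if $\mathcal S=\mathbb R^n$. ∎

The reachability test now follows by applying Lemma 1 to the reachable set.

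**Theorem 4** ([1, Thm. 10]). *Suppose that (D) holds. Then $\mathcal D$ is informative for reachability if and only if $\mathcal R_+=\mathbb R^n$ and (S$_\lambda$) holds for all $\lambda\ge0$.*

**Proof.** Necessity is Lemma 3. For sufficiency, take $H=H_{\mathcal D}$ and $\mathcal K=\mathcal R$ in Lemma 1. The interior is nonempty by Lemma 2 and (C1). The three hypotheses follow from (1), from (3) with $\lambda=0$, and from (3) with $\lambda>0$. Hence $\mathcal R=\mathbb R^n$, and so $\mathcal R(H)=\mathbb R^n$ for every $H\in\Sigma_{\mathcal D}$. ∎

For null-controllability we use the cone $\mathcal R-\mathcal N$, as in [6]. The first and last paragraphs of the next proof follow [6, Lems. 4 and 9].

**Theorem 5** ([1, Thm. 13]). *Suppose that (D) and (I) hold and that $\mathcal R_+=\mathbb R^n$. Then $\mathcal D$ is informative for null-controllability if and only if (S$_\lambda$) holds for all $\lambda>0$.*

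**Proof.** Necessity is Lemma 3. For sufficiency, we first check that $\mathcal K=\mathcal R-\mathcal N$ is $H_{\mathcal D}$-invariant. Let $y\in H_{\mathcal D}(r-a)$ with $r\in\mathcal R$ and $a\in\mathcal N$. The state $a$ has a successor $b\in H_{\mathcal D}(a)\cap\mathcal N$. Then $y+b\in H_{\mathcal D}(r)\subseteq\mathcal R$, so $y\in\mathcal K$.

The cone $\mathcal K$ contains $\mathcal R$ and $-\mathcal N$. It therefore has nonempty interior by Lemma 2 and (C1), and (1), (2) and (3) give the three hypotheses of Lemma 1. Hence $\mathcal K=\mathbb R^n$.

The increasing convex cones $\mathcal N-H_{\mathcal D}^q(0)$ thus cover $\mathbb R^n$. For some $q$, the cone contains all unit coordinate vectors and their negatives, and so equals $\mathbb R^n$. Now let $(x_k)$ be an infinite trajectory of any $H\in\Sigma_{\mathcal D}$. Choose $r\in H^q_{\mathcal D}(0)$ with $x_q+r\in\mathcal N$. Adding a $q$-step trajectory from $0$ to $r$ to $x_0,\dots,x_q$ gives a trajectory of $H$ from $x_0$ into $\mathcal N\subseteq\mathcal N(H)$. Therefore $x_0\in\mathcal N(H)$. ∎

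This completes the proof of the main results of [1].

## VI. Informativity without domain and image conditions

Nothing above depends on this section. Conditions (D) and (I) entered the proofs only through (1) and (2). We now use the finiteness of the data to derive (1) and (2) from the tests themselves.

**Lemma 6.** *If (S$_\lambda$) holds for all $\lambda>0$, then $X\mathbb R^T+\mathcal R_+\subseteq\operatorname{dom}H_{\mathcal D}-\mathcal R$.*

**Proof.** We construct a trajectory from the origin that eventually gives positive weight to every measurement. Put $M(s)=X-sY$, and let $\mathbf 1\in\mathbb R^T$ be the vector of ones. By (3), $M(s)\mathbb R^T_+=\mathbb R^n$ for all $s>0$.

Carathéodory's theorem [12, §17] says that every vector in a finitely generated cone is a conic combination of linearly independent generators. Completing these to a basis, we see that $-M(s)\mathbf 1$ is a conic combination of $n$ independent columns of $M(s)$. There are finitely many choices of columns, so one choice works along a sequence $s\downarrow0$. Write the chosen columns as $M(s)E$, where $E$ consists of $n$ columns of the $T\times T$ identity matrix. By Cramer's rule,
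$$p(s)=\det\big(M(s)E\big)^2\Big(\mathbf 1-E\big(M(s)E\big)^{-1}M(s)\mathbf 1\Big)$$
is a polynomial vector, say $p(s)=\sum_{j=0}^dp_js^j$. It satisfies $M(s)p(s)=0$, and all its entries are positive along the sequence. Hence, in each entry, the nonzero coefficient of lowest order is positive.

The Taylor coefficients of $p(s)/(1-\mu s)$ are
$$u_k=\sum_{j=0}^{\min(k,d)}\mu^{k-j}p_j.$$
For large $\mu$ we have $u_0,\dots,u_{d-1}\ge0$ and $u_d>0$, and then $u_k=\mu^{k-d}u_d>0$ for all $k\ge d$. Comparing coefficients in $M(s)\sum_ku_ks^k=0$ gives $Xu_0=0$ and $Xu_{k+1}=Yu_k$. So $z_k=Xu_k$ is a trajectory of $H_{\mathcal D}$ from the origin.

Now let $v\in\mathcal R_+$ and $w_n\in\mathbb R^T$ be arbitrary. There are $v_0=0,v_1,\dots,v_n=v$ and $w_0,\dots,w_{n-1}\in\mathbb R^T$ with $(v_k,v_{k+1})=(Xw_k,Yw_k)$ for $k<n$. Choose $c>0$ such that $w_k+cu_{d+k}\ge0$ for $0\le k\le n$. Then $(v_k+cz_{d+k})_{k=0}^n$ is a trajectory of $H_{\mathcal D}$ starting in $\mathcal R$. Therefore
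$$Xw_n-v=X(w_n+cu_{d+n})-(v+cz_{d+n})\in\operatorname{dom}H_{\mathcal D}-\mathcal R.\qquad∎$$

Put $\mathcal N_+=(XY^{-1})^n\{0\}$. The next result answers [1, Problem 1] for all finite data. To our knowledge it is new.

**Theorem 7.** *Let $\mathcal D$ be any finite set of measurements.*

1. *$\mathcal D$ is informative for reachability if and only if $\mathcal R_+=\mathbb R^n$ and (S$_\lambda$) holds for all $\lambda\ge0$.*
2. *$\mathcal D$ is informative for null-controllability if and only if $\mathcal R_++\mathcal N_+=\mathbb R^n$ and (S$_\lambda$) holds for all $\lambda>0$.*

**Proof.** In the first statement, necessity is Lemma 3. For sufficiency, Lemma 6 gives (1), and the proof of Theorem 4 applies.

Next, assume the conditions of the second statement. Since $\mathcal N_+\subseteq X\mathbb R^T$, Lemma 6 gives (1), and Lemma 2 gives $\mathcal R_+\subseteq\mathcal R-\mathcal R$. Interchanging $X$ and $Y$ reverses time and turns (S$_\lambda$) into (S$_{1/\lambda}$). The same lemmas therefore give (2) and $\mathcal N_+\subseteq\mathcal N-\mathcal N$. By (C1), $\mathcal R-\mathcal N$ has nonempty interior, and the rest of the proof of Theorem 5 applies.

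Conversely, let $\mathcal D$ be informative for null-controllability. By Lemma 3, we need only show that $\mathcal S=\mathcal R_++\mathcal N_+$ equals $\mathbb R^n$. Suppose that $Xu=r+a$ with $r\in\mathcal R_+$ and $a\in\mathcal N_+$. Write $a=Xw$ with $Yw\in\mathcal N_+$. Then $X(u-w)\in\mathcal R_+$, so $Y(u-w)\in\mathcal R_+$ and $Yu\in\mathcal S$. By symmetry, $Yu\in\mathcal S$ also implies $Xu\in\mathcal S$.

The map $Xu+\mathcal S\mapsto Yu+\mathcal S$ is thus well defined and injective, and it extends to an invertible linear map $A$ of $\mathbb R^n/\mathcal S$. Formula (4) now defines a strict $H\in\Sigma_{\mathcal D}$ with $\mathcal N(H)\subseteq\mathcal S$. Hence $\mathcal S=\mathbb R^n$. ∎

**Example 8.** Take the scalar data $X=\begin{bmatrix}0&1\end{bmatrix}$ and $Y=\begin{bmatrix}1&-1\end{bmatrix}$, which are treated by hand in [1, Ex. 3]. Here $\mathcal R_-=\{0\}$ and $X\mathbb R_+^2=[0,\infty)$, so (D) fails and Theorem 4 does not apply. However, $\mathcal R_+=\mathbb R$, and the entries of $Y-\lambda X=\begin{bmatrix}1&-1-\lambda\end{bmatrix}$ have opposite signs for every $\lambda\ge0$. By Theorem 7, the data are informative for both properties.

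## VII. Conclusions

Both informativity tests of [1] rest on one observation. Under their conditions, an invariant cone with nonempty interior, other than the whole space, would disconnect the interval $[0,1]$ if it satisfied the two endpoint hypotheses of Lemma 1. Applying this to $\mathcal R$ gives reachability, and applying it to $\mathcal R-\mathcal N$ gives null-controllability. For finite data, the domain and image conditions can moreover be dropped.

Lemma 1 assumes neither closedness nor polyhedrality. It would be interesting to know whether a variant of it also yields the stabilizability criterion of [7].
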